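\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Var}{\mathsf{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Ax}{\mathbf{Ax}(\mathbb{A})}
\newcommand{\TPF}{\mathit{TPF}}
\newcommand{\Luk}{\text{\L}}

\title{Many-Valued Coalgebraic Modal Logic:\\ A Short Proof of the Lin--Liau Completeness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Liau proved that, over three kinds of finite truth-value algebras, a one-step sound and complete derivation system is sound and complete for the full coalgebraic modal language. We give a short proof of their theorem. It is one induction on modal depth inside an explicit model that depends neither on the formula nor on the derivation system. It needs no canonical model and no Lindenbaum, existence or truth lemma. Given an axiomatization of the propositional logic, the proof uses only one property of the algebra: universal quantifiers can be eliminated from conditions of the form $t=1$. For finite expansions of FL$_{ew}$-algebras, this property is also necessary if the theorem is to hold for all functors and signatures. The property holds for the {\L}ukasiewicz algebra on $[0,1]$ and fails for the three-element G\"odel chain.
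\end{abstract}

\section{Introduction}
Coalgebraic modal logic, initiated by Moss \cite{moss}, treats many kinds of transition systems at once by describing their type with a set functor $T$. In Pattinson's approach \cite{pattinson}, the modalities are given by predicate liftings, and completeness reduces to a condition on formulas with a single layer of modalities, called one-step completeness. Pattinson proved the two-valued reduction by induction on modal depth. He interprets formulas of depth $n$ over the stage $T^n1$ of the terminal sequence, and then compares this auxiliary semantics with the semantics in coalgebras. Schr\"oder \cite{schroder} instead builds a finite model out of consistent sets of formulas, and Schr\"oder and Pattinson \cite{sp} build shallow models from tableaux. Both constructions rest on a truth lemma.

Using many-valued predicate liftings as in \cite{bd}, Lin and Liau \cite[Theorem~1]{ll} extended the reduction to finite {\L}ukasiewicz chains and to two kinds of expansions of finite FL$_{ew}$-algebras. Their proof constructs a canonical model through four results: the Lindenbaum, Stratification, Existence and Truth Lemmas. Later, Kurz, Poiger and Teheux \cite{kpt} used duality theory to lift one-step complete two-valued logics to semi-primal algebras. Hansen and Poiger \cite{hp} obtained strong completeness over finite FL$_{ew}$-algebras through quasi-canonical models, under a different one-step hypothesis and further conditions on the functor and the liftings.

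In this paper, we prove the theorem of Lin and Liau without any of their four lemmas. Let $A^\Var$ be the set of truth assignments, and put
\[S_0=A^\Var,\qquad S_{n+1}=A^\Var\times TS_n.\]
The disjoint union of these layers is a model in an evident way. We show that \emph{a formula of depth at most $n$ which is true throughout $S_n$ is derivable}. The passage from $n$ to $n+1$ is one application of one-step completeness, after the propositional variables outside the modalities have been eliminated. Since formulas are evaluated in an actual model from the start, there is no auxiliary semantics to compare with the real one. Since the states are not made of formulas, there is no transition map to be found and no truth lemma to be proved. Even the invariance of truth values under coalgebra morphisms is not needed.

The layers and the induction on depth come from Pattinson \cite{pattinson}, and Lin and Liau suggest trying his method in their concluding remarks. For two-valued Kripke semantics, layered models of this kind go back to Fine's normal forms \cite{fine}. Recording the variables in a separate factor is also standard \cite[Remark~2.8]{sp}, and Lemma~\ref{elim} uses the same truth-value tests as \cite{ll}. Our contribution is to run the whole many-valued argument inside the union of the layers, and to isolate the algebraic property on which it depends.

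Sections~\ref{sec2} and~\ref{sec3} fix the definitions, and Section~\ref{sec4} proves the theorem. Section~\ref{sec5}, which is not needed for that proof, determines the finite algebras for which the theorem holds. Section~\ref{sec6} concludes.

\section{Preliminaries on Many-Valued Logic}\label{sec2}
An \emph{FL$_{ew}$-algebra} is a bounded lattice $\langle A,\vee,\wedge,0,1\rangle$ with a commutative monoid operation $\odot$, whose unit is $1$, and an operation $\to$ such that $a\odot b\le c$ iff $b\le a\to c$. Throughout, $\A$ is such an algebra, possibly expanded by further finitary operations. Its language $\Lang$ has an infinite set $\Var$ of variables\footnote{If $\Var$ is finite, rules and one-step completeness are understood to apply to new variables as well, as in the proof of the Stratification Lemma of \cite{ll}. The auxiliary variables in our proofs are then taken to be new ones, and nothing else changes.} and a connective for each operation. We write $\top,\bot$ for the constants $1,0$, and abbreviate $x\to\bot$ to $\neg x$ and $(x\to y)\odot(y\to x)$ to $x\leftrightarrow y$. A formula and the function it defines on $A$ are denoted by the same letter.

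For $c\in A$, let $\tau_c$ and $\upsilon_c$ be the $\{0,1\}$-valued characteristic functions of $\{c\}$ and $\{a\mid a\ge c\}$, and let $\Delta=\tau_1$. The algebras considered in \cite{ll} are the following:
\begin{itemize}
\item the chain $\Luk_n=\{0,\frac1{n-1},\dots,1\}$, with $a\odot b=\max(0,a+b-1)$ and $a\to b=\min(1,1-a+b)$;
\item $\A_\Delta$, a finite FL$_{ew}$-algebra with $\Delta$ and a constant $\bar c$ for each element $c$;
\item $\A_{\tau\upsilon}$, a finite FL$_{ew}$-algebra with all the operations $\tau_c$ and $\upsilon_c$.
\end{itemize}
Every $\tau_c$ is definable in each of them. In $\A_\Delta$ it is $\Delta(\bar c\leftrightarrow x)$, and for $\Luk_n$ the fact is well known \cite{bou}.\footnote{Here is a proof. Put $x\oplus y=\neg x\to y$. Start with $c>0$ and its predecessor. Apply $x\oplus x$ when both values are at most $\frac12$, and $x\odot x$ when both are at least $\frac12$. Each step doubles their distance, so eventually they lie strictly on opposite sides of $\frac12$. Then $x\odot x$ followed by the $(n-1)$-fold sum sends them to $1$ and $0$. The composite is monotone, so it is $\upsilon_c$. Finally, $\upsilon_0=\top$ and $\tau_c(x)=\upsilon_c(x)\wedge\upsilon_{1-c}(\neg x)$.}

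We write $\Gamma\models_\A\pi$ if every assignment $v\in A^\Var$ that gives the value $1$ to all of $\Gamma$ gives it to $\pi$. As in \cite{ll}, we assume that a sound and complete axiomatization $\Ax$ of $\models_\A$ is given. We need its completeness only for consequences with at most one premise.

\begin{defn}
The algebra $\A$ has the \emph{elimination property} if for every formula $t(\vec x,\vec y)$ of $\Lang$ there is a formula $u(\vec y)$ of $\Lang$ such that, for all tuples $\vec b$ in $A$,
\begin{equation}\label{E}
u(\vec b)=1\quad\text{iff}\quad t(\vec a,\vec b)=1\text{ for all }\vec a.
\end{equation}
\end{defn}
Note that \eqref{E} implies $u(\vec y)\models_\A t(\vec x,\vec y)$.

\begin{lem}[Elimination Lemma]\label{elim}
The algebras $\Luk_n$, $\A_\Delta$ and $\A_{\tau\upsilon}$ have the elimination property.
\end{lem}
\pf Let $R$ be the finite set of tuples $\vec b$ that satisfy the right side of \eqref{E}. Take $u=\bigvee_{\vec b\in R}\bigwedge_j\tau_{b_j}(y_j)$, where an empty join is $\bot$ and an empty meet is $\top$. \epf

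\section{Many-Valued Coalgebraic Modal Logic}\label{sec3}
This section recalls the setting of \cite{ll}.

\subsection{Syntax}
Fix a functor $T:\mathsf{Set}\to\mathsf{Set}$. An $r$-ary \emph{predicate lifting}, where $r\ge0$, is a family of maps $\lambda_X:(A^X)^r\to A^{TX}$ that is natural in $X$. That is, for $f:X\to Y$, $g_1,\dots,g_r\in A^Y$ and $\delta\in TX$,
\begin{equation}\label{nat}
\lambda_Y(g_1,\dots,g_r)(Tf(\delta))=\lambda_X(g_1\circ f,\dots,g_r\circ f)(\delta).
\end{equation}
A \emph{signature} $\Lambda$ is a set of predicate liftings. The language $\Lambda(\Lang)$ extends $\Lang$ by an $r$-ary modality $\heartsuit_\lambda$ for each $r$-ary $\lambda\in\Lambda$. The \emph{depth} of a formula is the maximal nesting of modalities in it. The \emph{rank-0} formulas are those of $\Lang$. The \emph{rank-1} formulas are built by the connectives of $\Lang$ from formulas $\heartsuit_\lambda(\pi_1,\dots,\pi_r)$ with all $\pi_i$ of rank 0. In particular, no variable of a rank-1 formula stands outside the modalities.

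\subsection{Semantics}
A \emph{$T$-model} $\langle S,\sigma,V\rangle$ consists of a nonempty set $S$ and maps $\sigma:S\to TS$ and $V:\Var\to A^S$. Each formula has a value $\norm\varphi_\sigma:S\to A$. We put $\norm p_\sigma=V(p)$, compute the connectives pointwise, and put
\[\norm{\heartsuit_\lambda(\varphi_1,\dots,\varphi_r)}_\sigma(s)=\lambda_S(\norm{\varphi_1}_\sigma,\dots,\norm{\varphi_r}_\sigma)(\sigma(s)).\]
A formula is \emph{true} at $s$ if its value there is $1$. It is \emph{valid} if it is true at all states of all $T$-models.

A \emph{marking} on a set $X$ is a map $m:X\to A^\Var$. For $\pi$ of rank 0, let $\norm\pi^0_m(x)$ be the value of $\pi$ under the assignment $m(x)$. For $\alpha$ of rank 1, define $\norm\alpha^1_m:TX\to A$ by
\[\norm{\heartsuit_\lambda(\pi_1,\dots,\pi_r)}^1_m=\lambda_X(\norm{\pi_1}^0_m,\dots,\norm{\pi_r}^0_m),\]
with the connectives again computed pointwise.

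\subsection{Derivation systems}
A \emph{rule} $\Gamma/\varphi$ consists of a set of premises and a conclusion. It is \emph{non-modal} if all these formulas have rank 0, and \emph{one-step} if the premises have rank 0 and the conclusion has rank 1. A \emph{one-step derivation system} $\bL$ is a set of rules of these two kinds that includes $\Ax$ and, for each $\lambda\in\Lambda$, the congruence rule
\[\{\pi_i\leftrightarrow\pi_i'\mid 1\le i\le r\}\;/\;\heartsuit_\lambda(\pi_1,\dots,\pi_r)\leftrightarrow\heartsuit_\lambda(\pi'_1,\dots,\pi'_r).\]

A \emph{substitution} is a map $\rho:\Var\to\Lambda(\Lang)$, and $\varphi\rho$ is the result of applying it to $\varphi$. We write $\Gamma\vdash_\bL\varphi$ if there is a well-founded tree of substitution instances of rules that derives $\varphi$ from assumptions in $\Gamma$. We use only two facts about this relation.
\begin{itemize}
\item[(D1)] If $\Gamma\vdash_\bL\varphi$, and $\vdash_\bL\gamma\rho$ for all $\gamma\in\Gamma$, then $\vdash_\bL\varphi\rho$.
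\item[(D2)] If $\Gamma\models_\A\pi$ and $\Gamma$ has at most one element, then $\Gamma\vdash_\bL\pi$.
\end{itemize}
For (D1), apply $\rho$ to the tree and attach derivations at the assumptions. Fact (D2) holds because $\bL$ includes $\Ax$.

\section{Soundness and Completeness}\label{sec4}
\subsection{One-step logic}
\begin{defn}
For a marking $m$, let $\TPF(m)$ be the set of rank-0 formulas $\pi$ for which $\norm\pi^0_m$ is constantly $1$. A rank-1 formula $\alpha$ \emph{holds over} $m$ if $\norm\alpha^1_m$ is constantly $1$.
\begin{enumerate}
\item $\bL$ is \emph{one-step sound} if the conclusion of each of its one-step rules $\Gamma/\alpha$ holds over every marking $m$ with $\Gamma\subseteq\TPF(m)$, and its non-modal rules are sound for $\models_\A$.\footnote{The condition on non-modal rules is tacit in \cite{ll}. Without it, a variable could be taken as an axiom. Our proof of completeness does not use it.}
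\item $\bL$ is \emph{one-step complete} if $\TPF(m)\vdash_\bL\alpha$ whenever $\alpha$ holds over $m$.
\end{enumerate}
\end{defn}

The next lemma restates naturality in terms of formulas.

\begin{lem}[Substitution Lemma]\label{subst}
Let $\langle S,\sigma,V\rangle$ be a $T$-model, $f:X\to S$ a map and $\rho$ a substitution. Define a marking on $X$ by $m(x)(q)=\norm{\rho(q)}_\sigma(f(x))$. Then, for $\pi$ of rank 0 and $\alpha$ of rank 1,
\[\norm\pi^0_m=\norm{\pi\rho}_\sigma\circ f,\qquad\text{and}\qquad \norm\alpha^1_m(\delta)=\norm{\alpha\rho}_\sigma(s)\ \text{ whenever }\sigma(s)=Tf(\delta).\]
\end{lem}
\pf Connectives are computed pointwise, so it suffices to treat a variable $\pi$ and a formula $\alpha=\heartsuit_\lambda(\pi_1,\dots,\pi_r)$. The first equation is then the definition of $m$. The second is \eqref{nat} with $g_i=\norm{\pi_i\rho}_\sigma$, since $g_i\circ f=\norm{\pi_i}^0_m$ by the first. \epf

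\subsection{The full modal language}
\begin{thm}\label{main}
Let $\A$ be $\Luk_n$, $\A_\Delta$ or $\A_{\tau\upsilon}$, or more generally any expansion of an FL$_{ew}$-algebra with the elimination property, and let $\Ax$ be as in Section~\ref{sec2}. Let $\Lambda$ be a signature for a set functor $T$, and let $\bL$ be a one-step sound and complete derivation system. Then a formula of $\Lambda(\Lang)$ is $\bL$-derivable if and only if it is valid.
\end{thm}
\pf \emph{Soundness.} Suppose that the $\rho$-instances of the premises of a rule are true throughout a model. Apply Lemma~\ref{subst} with $f$ the identity. The premises lie in $\TPF(m)$, so one-step soundness makes the $\rho$-instance of the conclusion true throughout the model. Hence all derivable formulas are valid.

\medskip\noindent\emph{Completeness.} Put
\[S_0=A^\Var,\qquad S_{n+1}=A^\Var\times TS_n,\qquad S=\coprod_{n\ge0}S_n,\]
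with inclusions $\iota_n:S_n\to S$. Assume that $TS\ne\emptyset$; the other case is treated at the end. Make $S$ a $T$-model as follows. At $v\in S_0$ and at $(v,\delta)\in S_{n+1}$, each variable $p$ has the value $v(p)$. The map $\sigma$ is constant on $S_0$, with any value in $TS$, and
\[\sigma(v,\delta)=T\iota_n(\delta)\qquad\text{for }(v,\delta)\in S_{n+1}.\]
A valid formula is true throughout this model, so it suffices to prove the following by induction on $n$.
\begin{quote}
\emph{Every formula $\varphi$ of depth at most $n$ that is true throughout $S_n$ is derivable.}
\end{quote}
For $n=0$, the hypothesis says that $\models_\A\varphi$, and (D2) applies.

Let $\varphi$ have depth at most $n+1$ and be true throughout $S_{n+1}$. Replace the arguments of its outermost modalities by distinct variables, and let $\rho$ restore these arguments and send all other variables to $\top$. This gives
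\[\varphi=t(\vec p,\beta_1\rho,\dots,\beta_k\rho),\]
where $t(\vec x,\vec y)\in\Lang$, the variables $\vec p$ are distinct, each $\beta_j$ is a modality applied to variables, and every $\rho(q)$ has depth at most $n$. Choose $u$ for $t$ as in \eqref{E}, and let $\alpha$ be the rank-1 formula $u(\beta_1,\dots,\beta_k)$.

Let $m$ be the marking on $S_n$ given by Lemma~\ref{subst} for $\rho$ and $f=\iota_n$. By that lemma, for every $(v,\delta)\in S_{n+1}$,
\[1=\norm\varphi_\sigma(v,\delta)=t\bigl(v(\vec p),\norm{\beta_1}^1_m(\delta),\dots,\norm{\beta_k}^1_m(\delta)\bigr).\]
Since $v$ is arbitrary, \eqref{E} gives $\norm\alpha^1_m(\delta)=1$ for all $\delta\in TS_n$. Thus $\TPF(m)\vdash_\bL\alpha$ by one-step completeness.

For each $\pi\in\TPF(m)$, the formula $\pi\rho$ has depth at most $n$ and, by the same lemma, is true throughout $S_n$. So it is derivable by the induction hypothesis. By (D1), $\alpha\rho=u(\beta_1\rho,\dots,\beta_k\rho)$ is derivable. Since $u(\vec y)\models_\A t(\vec x,\vec y)$, (D2) and (D1) give $\vdash_\bL\varphi$. This completes the induction.

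Finally, suppose that $TS=\emptyset$. Let $m$ be the marking on $S$ that gives every variable the value $1$ everywhere. Then $\bot$ holds over $m$ vacuously, so $\TPF(m)\vdash_\bL\bot$. Substituting $\top$ for all variables turns the members of $\TPF(m)$ into tautologies. Hence $\vdash_\bL\bot$ by (D2) and (D1). As $\bot\models_\A p$, every formula is derivable. \epf

\section{The Scope of the Elimination Property}\label{sec5}
The Existence Lemma of \cite{ll} depends on the definability of the tests $\tau_c$, and Lin and Liau ask how their result might be extended to languages that cannot express truth values in this way. The elimination property can hold without these tests.

\begin{prop}\label{more}
The following algebras have the elimination property:
\begin{enumerate}
\item every finite FL$_{ew}$-algebra with a constant for each element;
\item the {\L}ukasiewicz algebra on $[0,1]$.
\end{enumerate}
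\end{prop}
\pf For the first, take as $u(\vec y)$ the meet of the finitely many formulas obtained from $t(\vec x,\vec y)$ by substituting constants for $\vec x$.

For the second, let $R\subseteq[0,1]^k$ be the set of tuples satisfying the right side of \eqref{E}. It is closed, because $t$ is continuous. It is also first-order definable in $(\mathbb R,+,<,0,1)$. By Fourier--Motzkin quantifier elimination, $R$ is therefore a finite union of nonempty sets, each given by finitely many inequalities $g>0$ or $g\ge0$, where $g$ is affine with integer coefficients. Making the inequalities non-strict replaces each of these sets by its closure, and so leaves $R$ unchanged.

McNaughton's theorem \cite{mcnaughton} says that every continuous piecewise affine map $[0,1]^k\to[0,1]$, with finitely many pieces and integer coefficients, is defined by a formula. This applies to $\max(0,\min(1,1+g))$, which equals $1$ exactly when $g\ge0$. A join of meets of such formulas is the required $u$. \epf

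Theorem~\ref{main} therefore covers these algebras too. On $[0,1]$, no $\tau_c$ is definable, since none is continuous. The usual {\L}ukasiewicz calculus can serve there as $\Ax$, because it is complete for consequences from finitely many premises \cite{hajek}.

For finite algebras, the hypothesis of Theorem~\ref{main} cannot be weakened.

\begin{thm}\label{conv}
Let $\A$ be a finite expansion of an FL$_{ew}$-algebra, with $\Ax$ as in Section~\ref{sec2}. The following are equivalent:
\begin{enumerate}
\item $\A$ has the elimination property;
\item for every set functor and every signature over $\A$, every one-step sound and complete derivation system derives all valid formulas.
\end{enumerate}
\end{thm}
\pf Theorem~\ref{main} gives one direction. Assume the second statement, fix $t(\vec x,\vec y)$, and let $R\subseteq A^k$ be the set of tuples satisfying the right side of \eqref{E}. If $R$ is empty, take $u=\bot$. Otherwise, let $T$ be the constant functor with value $R$. Let $\Lambda$ consist of the nullary liftings given by the $k$ projections $R\to A$, and write $\vec c=(c_1,\dots,c_k)$ for their modalities. Let $U$ be the set of formulas $w(\vec y)\in\Lang$ that have the value $1$ throughout $R$. Let $\bL$ consist of $\Ax$, the congruence axioms $c_j\leftrightarrow c_j$, and the axioms $w(\vec c)$ for $w\in U$.

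Every rank-1 formula has the form $w(\vec c)$, and it holds over a marking exactly when $w\in U$. So $\bL$ is one-step sound and complete. The formula $t(\vec p,\vec c)$ is valid by the definition of $R$, and is therefore derivable.

Suppose that all of $U$ has the value $1$ at $\vec b$, and let $\vec a$ be arbitrary. Evaluate $\Lambda(\Lang)$ propositionally, sending $\vec p$ to $\vec a$ and $\vec c$ to $\vec b$. (If two projections coincide on $R$, then $y_i\leftrightarrow y_j\in U$ and $b_i=b_j$, so this is well defined.) All instances of axioms get the value $1$, and all instances of rules preserve it. Hence $t(\vec a,\vec b)=1$, and we conclude that $\vec b\in R$.

Thus for each $\vec b\notin R$ some member of $U$ has a value other than $1$ at $\vec b$. The meet of these finitely many formulas satisfies \eqref{E}. \epf

\begin{eg}
Let $\A$ be the G\"odel chain $\{0,\frac12,1\}$, in which $\odot$ is $\wedge$, and let $t(x,y)=y\to(x\vee\neg x)$. Then $t(a,b)=1$ for all $a$ exactly when $b\le\frac12$. The map that fixes $0$ and $1$ and sends $\frac12$ to $1$ is an endomorphism of $\A$. So $u(\frac12)=1$ implies $u(1)=1$ for every formula $u(y)$, and the elimination property fails. By Theorem~\ref{conv}, some one-step sound and complete system over this chain is incomplete.
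\end{eg}

\section{Concluding Remarks}\label{sec6}
We have derived the completeness theorem of Lin and Liau from the naturality of predicate liftings, the elimination of the variables outside the modalities, and one induction on depth. Theorem~\ref{conv} shows that the elimination step reflects a real restriction: with the notion of one-step completeness used in \cite{ll}, the theorem does not extend to all finite FL$_{ew}$-algebras.

As in \cite{ll}, completeness here means the derivability of valid formulas, and one-step completeness remains a hypothesis to be checked for each particular system. The finite model property, which Lin and Liau prove separately by filtration, has not been our subject.

\end{document}
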